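# Tight Bounds for Roadmaps of Local Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

A roadmap joins randomly sampled milestones by a controller that is reliable only locally. For $\varepsilon$-good, $(\alpha,\beta)$-expansive spaces, Guestrin and Ormoneit state that $\tilde O(1/\varepsilon\alpha+1/\beta)$ milestones give paths with success probability $p^{3/\beta+1}$, where $p$ is the reliability of one step. We replace both bounds by optimal ones. When reachability is symmetric, the number of milestones needed for confidence $1-\gamma$ is
$$\Theta\left(\min\left\{\frac L\beta,\ \frac L\alpha+\sqrt{\frac{L}{\varepsilon\alpha\beta}}\right\}\right),\qquad L=\ln\frac4{\varepsilon\gamma},$$
and the exponent of $p$ is $\Theta(1/\varepsilon)$. Here $\varepsilon\ge\max(\alpha,\beta)$, which we show is no restriction. Without symmetry, both parts of the earlier statement fail. In that case we determine the optimal exponent in terms of $\alpha$ and $\beta$. We also show that the number of milestones needed is $\Theta(1/(\alpha\beta\ln(1/\beta)))$ when $\gamma$ is fixed and $\alpha,\beta$ are polynomially related.

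## 1 Introduction

Steering a robot over a short distance is usually much easier than planning its whole motion. Roadmap planners exploit this by sampling configurations, called *milestones*, and chaining local motions between them. If a local motion can fail, two quantities determine the value of the approach: the number of milestones needed to connect the roadmap, and the number of local motions on a path.

Hsu, Latombe and Motwani [7] bounded the first quantity through three visibility parameters $\varepsilon,\alpha,\beta$, with no reference to dimension. Guestrin and Ormoneit [4] carried this analysis over to stochastic controllers. Their Theorem 2.3 uses
$$2\left\lceil \frac{8\ln(8/\varepsilon\alpha\gamma)}{\varepsilon\alpha}+\frac3\beta\right\rceil+2 \tag{1}$$
milestones. It asserts that, with probability $1-\gamma$, any two milestones in one component are joined by a path with success probability at least $p^{3/\beta+1}$. The later account in [6] rests on the same analysis, and we know of no bound of smaller order in these parameters. Bounds in terms of clearance and dimension, such as [9], use different hypotheses.

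The argument of [7] grows visible regions from both ends of a path, so it needs motions to be reversible. In Section 2 we solve the reversible case up to constant factors. The sum of the two terms in (1) is essentially replaced by their geometric mean, and the dependence on $\alpha$ disappears when $\alpha\le\beta$. The definitions in [4] also admit one-way controllers, which we treat in Section 3. Section 4 gives the lower bounds.

Our problem resembles vertex sampling in finite graphs. Censor-Hillel et al. [1] showed that a $k$-connected graph on $N$ vertices stays connected with high probability if each vertex is kept with probability $q$, where $q^2k\gg\log N$. This does not apply to a continuous space: for $n$ samples from an $N$-point discretization, $q^2k\le n^2/N\to0$. We do borrow an idea from the proof of that result by Christoph, Hunter and Sudakov [2]. Exposing one component reveals nothing about the samples beyond its neighborhood, so those samples can help a new point to merge it with another component.

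## 2 Motion planning with reversible controllers

We begin with the model of [4]. All sets and relations are measurable.

**Free space:** The free space $\mathcal F$ is a bounded open subset of a Euclidean space, with volume $\mu$ normalized so that $\mu(\mathcal F)=1$. We take $\mathcal F$ to be connected, and return to several components in Section 2.3. When we select a subset of prescribed volume, we take the points with smallest first coordinate. This makes all selections measurable.

**Local controllers:** Fix $p\in(0,1]$. We say that $x$ *reaches* $y$, and write $y\in R(x)$, if the controller moves from $x$ to $y$ with success probability at least $p$. Put $R^-(y)=\{x:y\in R(x)\}$. The controller is *reversible* if $R^-=R$.

**Roadmap:** The milestones $x_1,\dots,x_n$ are independent and uniform in $\mathcal F$. There is an edge from $x_i$ to $x_j$ whenever $x_j\in R(x_i)$. As in [4], success probabilities multiply along a path, so a path of $\ell$ edges succeeds with probability at least $p^\ell$.

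Let $\varepsilon,\alpha,\beta,\gamma\in(0,1]$, and write $\kappa=\max(\alpha,\beta)$.

**Definition 2.1** *The space is $\varepsilon$-good if $\mu(R(x))\ge\varepsilon$ for all $x$.*

**Definition 2.2** *A point $x\in S$ is a lookout of $S$ if $\mu(R(x)\setminus S)\ge\beta\mu(\mathcal F\setminus S)$. The space is $(\alpha,\beta)$-expansive if the lookouts of every $S\subseteq\mathcal F$ have volume at least $\alpha\mu(S)$.*

### 2.1 Two consequences of expansiveness

The next two lemmas hold in every $(\alpha,\beta)$-expansive space, reversible or not.

**Lemma 2.3** *For almost every $x$, $\mu(R(x))\ge\beta$ and $\mu(R^-(x))\ge\alpha$.*

**Proof:** If $\mu(R(x))\le\beta'<\beta$ on a set of positive volume, then a sufficiently small subset of it has no lookouts. This proves the first claim.

Suppose $\mu(R^-(y))\le\alpha'<\alpha$ on a set $Y$ of positive volume. Choose $\delta>0$ with $\alpha'+\delta/\beta<\alpha(1-\delta)$. Since $L^1(\mu)$ is separable, $Y$ splits into countably many pieces, within each of which any two sets $R^-(y)$ differ by volume at most $\delta$. Take $T$ inside one piece with $0<\mu(T)\le\delta$, and let $H=R^-(y_0)$ for some $y_0\in T$. Then
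$$\int_{\mathcal F\setminus H}\mu(R(x)\cap T)\,d\mu(x)=\int_T\mu(R^-(y)\setminus H)\,d\mu(y)\le\delta\mu(T).$$
By Markov's inequality, the lookouts of $\mathcal F\setminus T$ have volume at most $\alpha'+\delta/\beta<\alpha\mu(\mathcal F\setminus T)$, a contradiction. ∎

Milestones avoid any fixed null set almost surely. For reversible controllers we may therefore replace $\varepsilon$ by $\max(\varepsilon,\alpha,\beta)$, which only improves our bounds. *For the rest of Section 2 we assume $\varepsilon\ge\kappa$.*

**Lemma 2.4** *Let $T=\mathcal F\setminus S$ have volume $t>0$, and let $0<u<1$. Then the set*
$$Q=\{x\in S:\mu(R(x)\cap T)\ge(1-u)\beta t\}$$
*has volume at least $\min\{\mu(S),u\beta t\}$.*

**Proof:** Otherwise $S\setminus Q$ has positive volume, and so has a lookout $x$. This point reaches volume at least $\beta t$ of $T\cup Q$. It therefore reaches at least $\beta t-\mu(Q)>(1-u)\beta t$ of $T$. So $x\in Q$, a contradiction. ∎

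### 2.2 The rate at which components merge

Assume now that the controller is reversible and the space is $\varepsilon$-good and $(\alpha,\beta)$-expansive. Define
$$\varphi(m)=\max\big\{\min(\beta,\,m\beta^2),\ \min(\alpha,\,m\varepsilon\alpha\beta)\big\}.$$
This function is nondecreasing, is at most $\varepsilon$, and satisfies $\varphi(m/4)\ge\varphi(m)/4$.

**Lemma 2.5** *Let $\varepsilon\le\mu(A)<1$, $B=\mathcal F\setminus A$, and $d(x)=\mu(R(x)\cap B)/\mu(B)$. For every $m>0$,*
$$h:=\int_A\min\{1,m\,d(x)\}\,d\mu(x)\ge\varphi(m)/16.$$

**Proof:** Put $b=\mu(B)$ and $D=\{x\in A:m\,d(x)\ge1\}$. By reversibility,
$$h=\mu(D)+\frac mb\int_B\mu\big(R(y)\cap(A\setminus D)\big)\,d\mu(y).\tag{2}$$
We bound $h$ by each of the two terms of $\varphi$.

Suppose first that $b\ge1/2$. Lemma 2.4 with $S=A$ and $u=1/2$ gives volume at least $\beta/4$ in $A$ on which $d\ge\beta/2$. Hence $h\ge\min(\beta/4,m\beta^2/8)$.

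For the other term we may assume $\mu(D)\le\alpha/4$, since $h\ge\mu(D)$. The lookouts of $B\cup D$ that lie in $B$ then have volume at least $\alpha b-\alpha/4\ge\alpha b/2$. Each reaches volume at least $\beta\mu(A\setminus D)\ge3\beta\varepsilon/4$ of $A\setminus D$. By (2), $h\ge3m\varepsilon\alpha\beta/8$.

Suppose next that $b<1/2$. The lookouts of $A$ give $h\ge(\alpha/2)\min(1,m\beta)$.

For the other term we may assume $\mu(D)\le\beta/8$. Lemma 2.4 with $S=B$ and $u=1/2$ gives volume at least $\min(b,\beta/4)\ge b\beta/2$ in $B$ whose points reach volume at least $\beta/4$ of $A$. They reach at least $\beta/8$ of $A\setminus D$, so (2) gives $h\ge m\beta^2/16$. ∎

**Lemma 2.6** *For $n\ge2$, the roadmap is disconnected with probability at most $(2/\varepsilon)\exp(-n\varphi(n)/768)$.*

**Proof:** Let $K_k$ be the number of components of the roadmap on $x_1,\dots,x_k$, and put $u_k=\mathbb E K_k-1$. If $x_{k+1}$ is adjacent to $j$ of these components, then
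$$K_{k+1}-K_k=1-j\le\mathbf 1_{j=0}-\tfrac12\,j\,\mathbf 1_{j\ge2}.\tag{3}$$
We have $\Pr(j=0)\le(1-\varepsilon)^k$. Since $u_1=0$, this already gives $u_k\le1/\varepsilon$ for all $k$.

Fix a nonempty $I\subset\{1,\dots,k\}$ with $|I|\le k/2$, and let $A=\bigcup_{i\in I}R(x_i)$. The set $I$ indexes a component exactly when its milestones form a connected graph and the other $k-|I|$ milestones avoid $A$. Condition on this event and on $(x_i)_{i\in I}$. Almost surely $\varepsilon\le\mu(A)<1$, and the other milestones are independent and uniform in $\mathcal F\setminus A$. So $x_{k+1}$ is adjacent both to this component and to another with probability
$$\int_A\big(1-(1-d(x))^{k-|I|}\big)\,d\mu(x)\ge\frac12\int_A\min\{1,k\,d(x)/2\}\,d\mu(x)\ge\frac{\varphi(k/2)}{32}.$$
At least $K_k-1$ components have at most $k/2$ vertices. Summing over $I$ gives $\mathbb E[j\mathbf 1_{j\ge2}]\ge u_k\varphi(k/2)/32$. By (3),
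$$u_{k+1}\le\big(1-\varphi(k/2)/64\big)u_k+(1-\varepsilon)^k.$$

Apply this for $\lceil n/2\rceil\le k<n$. There are at least $n/3$ such $k$, and each has $\varphi(k/2)\ge\varphi(n)/4$. Therefore
$$\Pr(K_n\ge2)\le u_n\le\varepsilon^{-1}e^{-n\varphi(n)/768}+\varepsilon^{-1}e^{-\varepsilon n/2}.$$
The claim follows because $\varphi\le\varepsilon$. ∎

### 2.3 Number of milestones and probability of success

Let
$$L=\ln\frac4{\varepsilon\gamma},\qquad\Psi=\min\left\{\frac L\beta,\ \frac L\alpha+\sqrt{\frac L{\varepsilon\alpha\beta}}\right\}.$$

**Theorem 2.7** *For every $\eta>0$ there is a constant $C$, depending only on $\eta$, with the following property. Let the controller be reversible, let the space be $\varepsilon$-good and $(\alpha,\beta)$-expansive, and let $n\ge C\Psi$. Then, with probability at least $1-\gamma$, every two milestones are joined by a path of at most*
$$\ell^*=\min\left\{\frac{3+\eta}\varepsilon,\ \frac3\beta+1\right\}$$
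*edges. Such a path succeeds with probability at least $p^{\ell^*}$.*

**Proof:** If $C\ge768$, then $n\varphi(n)\ge768L$, whichever term attains the minimum in $\Psi$. By Lemma 2.6 the roadmap is connected except with probability $\gamma/2$. Also $\varepsilon n\ge CL$, since $\varepsilon\ge\kappa$.

Let $\delta=\min\{1/25,\eta/(3+\eta)\}$. For all $i,j$, including $i=j$, we require that $\{x_i,x_j\}\cup R(x_i)\cup R(x_j)$ contain at least
$$(1-\delta)\,n\,\mu(R(x_i)\cup R(x_j))\tag{4}$$
milestones. By Chernoff's bound this fails with probability at most $n^2e^{-\delta^2\varepsilon(n-2)/2}$. Since $\varepsilon n\ge CL$, that is at most $\gamma/4$ for large $C$.

We now use the classical packing bound on the diameter (see [3]). Along a shortest path with $\ell$ edges, the closed neighborhoods of every third vertex are disjoint. Each has at least $(1-\delta)\varepsilon n$ vertices, so
$$\ell<\frac3{(1-\delta)\varepsilon}\le\frac{\min\{3+\eta,\,25/8\}}{\varepsilon}.$$
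This is also at most $3/\beta+1$ if $\varepsilon\ge2\beta$ or $\beta\ge1/8$.

In the remaining case, choose for each milestone $x$ a set $S\subseteq R(x)$ of volume $\beta$. Lemma 2.4 with $u=1/7$ gives $Q(x)\subseteq S$, of volume at least $\beta/8$, whose points reach volume at least $3\beta/4$ outside $S$. Every $Q(x)$ contains another milestone except with probability $ne^{-\beta(n-1)/8}$. This is at most $\gamma/4$ for large $C$, because $\beta>\varepsilon/2$.

By (4), every ball of radius two in the roadmap then has at least $\frac{24}{25}\cdot\frac74\beta n>\frac53\beta n$ vertices. The balls around every fifth vertex of a shortest path are disjoint, so $\ell<3/\beta$. ∎

The square root in $\Psi$ is the geometric mean of $L/\varepsilon\alpha$ and $1/\beta$. Thus $\Psi$ is always at most a constant times (1), and $\ell^*$ never exceeds the earlier exponent. The table gives orders of magnitude for fixed $\gamma$.

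| Parameters | Milestones in [4, 7] | Milestones here | Exponent in [4] | Exponent here |
|---|---|---|---|---|
| $\varepsilon=\alpha=\beta\to0$ | $\varepsilon^{-2}\ln(1/\varepsilon)$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ | $1/\varepsilon$ | $1/\varepsilon$ |
| only $\beta\to0$ | $1/\beta$ | $1/\sqrt\beta$ | $1/\beta$ | $1$ |
| only $\alpha\to0$ | $\alpha^{-1}\ln(1/\alpha)$ | $1$ | $1$ | $1$ |

If $\mathcal F$ has several components, [4] imposes both definitions within each component, relative to its volume. Suppose each component has volume at least $\nu$. Replace $\gamma$ by $\gamma\nu/2$ and multiply the number of milestones by $2/\nu$. Chernoff's bound and Theorem 2.7 then give the conclusion in all components at once.

Some dependence on $\nu$ is unavoidable, although (1) has none. With $n$ equal components, a constant fraction typically receive exactly two milestones, and these need not be adjacent.

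## 3 One-way controllers

Drift or momentum can make a motion reliable in one direction only. We now drop reversibility and assume only $(\alpha,\beta)$-expansiveness.

The closest earlier result is by Hsu, Kindel, Latombe and Rock [5]. They obtain a bound of order $1/\alpha\beta$, times logarithmic factors, for a single-query planner with an idealized sampler that draws from the region reached so far. Our milestones remain independent and uniform, and we connect all ordered pairs.

Path lengths are governed by
$$v(t)=\alpha(1-t)+\beta t,\qquad\Delta=\int_0^1\frac{dt}{v(t)}=\frac{\ln(\beta/\alpha)}{\beta-\alpha},$$
with $\Delta=1/\beta$ when $\alpha=\beta$. Note that $\Delta\ge1/\kappa$.

### 3.1 Descending to a target set

The following construction is a backward, deterministic analogue of the linking sequences of [7]. For a set $T$ of positive volume, let
$$T_0=T,\qquad T_{j+1}=T_j\cup\{x:\mu(R(x)\cap T_j)\ge\beta\mu(T)/2\}.$$

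**Lemma 3.1** *Every $x$ with $\mu(R(x))\ge\beta$ lies in $T_j$ for some $j\le4\Delta+2$.*

**Proof:** Put $t_j=\mu(T_j)$. Expansiveness and Lemma 2.4, applied to $\mathcal F\setminus T_j$, show that either $t_{j+1}=1$ or
$$t_{j+1}-t_j\ge\max\{\alpha(1-t_j),\beta t_j/2\}\ge v(t_j)/3.$$
Since $v$ is 1-Lipschitz, the second alternative gives $\int_{t_j}^{t_{j+1}}dt/v\ge1/4$. Hence $t_j=1$ for some $j\le4\Delta+1$, and then $x\in T_{j+1}$. ∎

For such an $x$ outside $T$, let $N_T(x)=R(x)\cap T_{j-1}$, where $j$ is the first index with $x\in T_j$. This set has volume at least $\beta\mu(T)/2$.

Say that a set $X$ of milestones *drains to* $T$ if $N_T(x)$ meets $X$ for every $x\in X\setminus T$. In that case each point of $X$ has a path to $X\cap T$ of at most $4\Delta+2$ edges.

### 3.2 Number of milestones and probability of success

**Theorem 3.2** *There are absolute constants $C,\kappa_0>0$ with the following property. Let the space be $(\alpha,\beta)$-expansive and put $L'=\ln(2/\alpha\beta\gamma)$. Suppose that either*

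*(a) $n\ge CL'/\alpha\beta$, or*

*(b) $\kappa\le\kappa_0$, $L'\le\kappa^{-1/10}$, and $n\ge640/(\alpha\beta\ln(1/\kappa))$.*

*Then, with probability at least $1-\gamma$, every milestone has a directed path to every other of at most $5\Delta+2$ edges. Such a path succeeds with probability at least $p^{5\Delta+2}$.*

**Proof:** Almost surely all milestones satisfy the bounds of Lemma 2.3.

(a) For milestones $x,y$ with $x\notin R^-(y)$, the set $N_{R^-(y)}(x)$ has volume at least $\alpha\beta/2$. So the milestones drain to $R^-(y)$ for every milestone $y$, except with probability $n^2e^{-\alpha\beta(n-2)/2}\le\gamma$. The resulting paths have at most $4\Delta+3\le5\Delta+2$ edges.

(b) By (a) we may assume $n<CL'/\alpha\beta$, so that $\ln(n^2/\gamma)=O(\kappa^{-1/10})$. Fix two milestones $s,y$. It suffices to find the required path from $s$ to $y$ with failure probability at most $\gamma/n^2$. We use draining to get near $y$, and then make repeated attempts at the last few steps.

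Let $X$ consist of $\lfloor n/2\rfloor$ milestones, including $s$ but not $y$. Let $\Pi$ be a Poisson process of intensity $n/4$, independent of $X$ and $y$. We can couple $\Pi$ to be a subset of the remaining milestones, except with probability $e^{-\Omega(n)}$. Put
$$m=\lfloor\kappa^{-1/5}\rfloor,\qquad J=\lfloor\kappa^{-2/5}\rfloor,\qquad\theta=\frac{n\alpha\beta}{16}\ge\frac{40}{\ln(1/\kappa)}.$$

*Layers.* Given a set $Z$ with $\mu(Z)\le\alpha/4$, we construct disjoint layers $\Lambda_1,\dots,\Lambda_J$ outside $Z$, each of volume $\alpha/4$. Write $U_j=\Lambda_1\cup\dots\cup\Lambda_j$. Take $\Lambda_1\subseteq R^-(y)$, and take $\Lambda_{j+1}$ among the lookouts of $\mathcal F\setminus U_j$. This is possible because $\mu(U_j)\le1/2$, so those lookouts have volume at least $\alpha/2$. For $x\in\Lambda_{j+1}$, select $W(x)\subseteq R(x)\cap U_j$ of volume $j\alpha\beta/4$.

*One attempt.* An attempt starts at a point of $U_J$ and succeeds on arriving in $\Lambda_1$. At $x\in\Lambda_{j+1}$ it inspects $\Pi$ in the sets
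$$W(x)\cap\Lambda_j,\quad W(x)\cap\Lambda_{j-1},\quad\dots,\quad W(x)\cap\Lambda_1,$$
in this order. It stops at the first occupied set and moves to the lexicographically first point of $\Pi$ there. If all these sets are empty, it fails.

This order ensures that no layer is inspected twice. Suppose all earlier inspections took place in $Z$. Then each newly inspected set is determined by the past and is disjoint from those inspected before, so $\Pi$ is still conditionally Poisson on it. A step from $\Lambda_{j+1}$ thus fails with conditional probability $e^{-j\theta}$. The layer index decreases at every step, so the attempt succeeds with conditional probability at least
$$q=\prod_{j\ge1}(1-e^{-j\theta})=\exp\Big(-\sum_{r\ge1}\frac1{r(e^{r\theta}-1)}\Big)\ge e^{-2/\theta}\ge\kappa^{1/20}.$$
It inspects volume at most $J^2\alpha\beta/8$.

*Repeated attempts.* Start with $Z=\emptyset$, and repeat the following up to $m$ times.

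1. Construct the layers for $Z$. Halt if $X$ does not drain to $U_J$.
2. Follow a draining path in $X$ from $s$ to some $z\in X\cap U_J$.
3. Make an attempt from $z$, and add the inspected sets to $Z$.

Since $mJ^2\beta\le1$, we always have $\mu(Z)\le\alpha/4$. Conditionally on $X$ and $y$, the probability that $m$ attempts are made and all fail is at most $e^{-qm}$. A successful attempt gives a path from $s$ to $y$ of at most $4\Delta+2+J\le5\Delta+2$ edges.

*The probability of halting.* The set $U_J$ depends on $X$, but only through the earlier starting points $z$. We take a union bound over these points, as in sample compression [8].

Prescribe a sequence of fewer than $m$ indices in $X$. Run the attempts from the corresponding points, skipping any point outside the current $U_J$. The resulting set $T=U_J$ is a function of $y$, $\Pi$ and those points alone. Prescribe also the index of a point $x\in X$.

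Condition on $y$, $\Pi$ and the prescribed points. At least $\lfloor n/2\rfloor-m\ge n/4$ points of $X$ remain independent and uniform. If $x\notin T$, they all miss $N_T(x)$ with probability at most
$$\exp\left(-\frac n4\cdot\frac{J\alpha\beta}8\right)=e^{-\theta J/2}.$$
There are at most $n^{m+1}$ choices of indices, and they include every sequence the actual procedure can use.

The total failure probability is therefore at most
$$e^{-qm}+n^{m+1}e^{-\theta J/2}+e^{-\Omega(n)}.$$
Here $qm=\Omega(\kappa^{-3/20})$, $(m+1)\ln n=O(\kappa^{-3/10})$, $\theta J=\Omega(\kappa^{-2/5}/\ln(1/\kappa))$, and $n\ge1/\kappa$. For small $\kappa_0$ the sum is $\exp(-\Omega(\kappa^{-3/20}))\le\gamma/n^2$. ∎

## 4 Examples

We now show that these bounds are tight. In each example $\mathcal F=(0,1)$. The controller succeeds with probability exactly $p$ on the pairs we specify, and with probability zero on all others. To *join* two sets means to let every point of each reach all of the other. When checking expansiveness for a set $S$, we write $T=\mathcal F\setminus S$ and $t=\mu(T)$.

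### 4.1 Reversible controllers

**Theorem 4.1** *Let $\kappa\le\varepsilon\le1/100$ and $\gamma\le10^{-4}$. Each of the following holds in some $\varepsilon$-good, $(\alpha,\beta)$-expansive space with a reversible controller.*

*(a) For every $2\le n\le\Psi/8000$, the roadmap is disconnected with probability greater than $\gamma$.*

*(b) There are two sets of positive volume such that every path between them has at least $3\lfloor1/(\varepsilon+6\kappa)\rfloor-1$ edges.*

**Proof:** (a) Divide $\mathcal F$ into $k=\lfloor1/8\varepsilon\rfloor\ge1/9\varepsilon$ rooms $A_i$ of volume $a=4\varepsilon$, and a hall $H$ of volume at least $1/2$. Join each of these sets to itself, which makes the space $\varepsilon$-good. Join a gate $G_i\subset A_i$ to $H$. We use one of two designs.

*Design I* is used if $\Psi\le2L/\kappa$. Its gates have volume $2\kappa$.

*Design II* is used otherwise. In that case $\beta<\alpha$, and the square root in $\Psi$ exceeds $L/\alpha$. Consequently
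$$\Psi\le L/\beta,\qquad\Psi\le2\sqrt{L/\varepsilon\alpha\beta}\le2/\varepsilon\beta\le2/\alpha\beta.\tag{5}$$
Its gates have volume $\beta$. Choose $P_i\subset A_i\setminus G_i$ of volume $3\alpha a$, and $H'\subset H$ of volume $6\alpha$. Cut each of $A_i,P_i,H,H'$ separately into $M=\lfloor1/12\beta\rfloor\ge1/24\beta$ numbered cells of equal volume. For all $i$ and $r$, join cell $r$ of $P_i$ to cell $r$ of $H$, and cell $r$ of $A_i$ to cell $r$ of $H'$.

We will use an averaging fact: if numbers in $[0,1]$ have mean at least $1/2$, then at least a third of them are at least $1/4$.

*Expansiveness when $T$ covers at least half of $H$.* All of $S\cap H$ consists of lookouts. So does $S\cap A_i$ whenever $\mu(T\cap A_i)\ge\beta$.

Consider any other room. Its gate points reach volume at least $\beta$ of $T$. In design II so does a third of $P_i$, by the averaging fact. In either design these points have volume at least $\beta+\alpha a$, so volume at least $\alpha a$ of them lies in $S$. Thus at least an $\alpha$ fraction of $S$ consists of lookouts, in the hall and in each room.

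*Expansiveness when $T$ covers less than half of $H$.* We find lookouts of volume at least $\alpha$. If $\mu(T\cap H)\ge\beta t$, take $S\cap H$. Assume otherwise, and call a room *full* if $\mu(S\cap A_i)<\alpha$.

If the rooms that are not full contain volume $t/3$ of $T$, one of them contains at least $t/3k\ge\beta t$. Its intersection with $S$ supplies the lookouts.

Otherwise the union $U$ of the full rooms has volume at least $t/3$. In design I, $T$ contains volume at least $\kappa$ of each full room's gate. Every point of $S\cap H$ then reaches at least $\kappa\mu(U)/a\ge\beta t$ of $T$. In design II, $T$ covers at least half of $U$. By the averaging fact, a third of $H'$ reaches at least $\mu(U)/4M\ge\beta t$ of $T$. Of this third, volume at least $2\alpha-\beta\ge\alpha$ lies in $S$.

*Disconnection when $n<1/a$.* With probability at least $2/9$, the point $x_1$ lies in a room, outside its gate and outside any $P_i$. It then reaches volume at most $5\varepsilon$. So it is isolated with conditional probability at least $(1-5\varepsilon)^{1/4\varepsilon}\ge1/4$.

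*Disconnection when $n\ge1/a$.* Call a room *typical* if it holds between $1$ and $8na$ milestones. Each room is typical with probability at least $1-1/e-1/8>1/2$. So with probability at least $1/3$ there are at least $k/4\ge3$ typical rooms. In design II, $H'$ holds more than $36\alpha n$ milestones with probability at most $1/6$.

Condition on which room, or the hall, contains each milestone, and on the positions of the hall milestones. With probability at least $1/6$ there are at least $k/4$ typical rooms and, in design II, at most $36\alpha n$ milestones in $H'$. In each room, the points adjacent to a hall milestone then have volume at most
$$g=2\kappa\quad\text{(design I)},\qquad g=\beta+\frac{39\alpha an}M\le\beta+4000\,\varepsilon\alpha\beta n\quad\text{(design II)}.$$
The bound $n\le\Psi/8000$, together with (5) in design II, gives $g\le a/2$ and $ng\le L/32$.

The typical rooms are now cut off from the hall independently, each with probability at least
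$$(1-g/a)^{8na}\ge e^{-16ng}\ge\sqrt{\varepsilon\gamma}/2.$$
The roadmap is therefore disconnected with probability at least
$$\tfrac16\big(1-e^{-\sqrt{\gamma/\varepsilon}/72}\big)\ge\sqrt\gamma/96>\gamma.$$

(b) Divide $\mathcal F$ into a row of $3\lfloor1/(\varepsilon+6\kappa)\rfloor$ cells, whose volumes are at least $2\kappa,\ \varepsilon+2\kappa,\ 2\kappa$, repeating in this order. Join each cell to itself and to its neighbors. The space is $\varepsilon$-good, and the two end cells are at the stated distance.

To check expansiveness, call a cell *covered* if more than half of it lies in $T$. If all cells are covered, every point of $S$ is a lookout. If only some are, an uncovered cell next to a covered one supplies lookouts of volume at least $\kappa$. If none is, choose a cell $V$ with $\mu(T\cap V)\ge t\mu(V)\ge\beta t$. Then $S\cap V$ supplies lookouts of volume at least $\kappa$. ∎

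Thus $\Psi$ is the correct number of milestones, up to a constant, in all four parameters at once. The order $1/\varepsilon$ of the exponent is also correct. Letting $\varepsilon$ and $\kappa/\varepsilon$ tend to zero shows that the constant $3$ in $(3+\eta)/\varepsilon$ cannot be lowered.

### 4.2 One-way controllers

**Theorem 4.2** *(a) Let $\beta\le1/100$, $K=\lceil\ln(1/\beta)\rceil$ and $\alpha\le1/16K$. There is a $\frac12$-good, $(\alpha,\beta)$-expansive space with the following property. Whenever $1/\alpha\le n\le1/(200K\alpha\beta)$, with probability at least $9/10$ some milestone has no directed path to some other.*

*(b) Let $\kappa\le1/4$. There is a $\beta$-good, $(\alpha,\beta)$-expansive space with two sets of positive volume such that every path from the first to the second has at least $\Delta/5$ edges.*

**Proof:** (a) Take layers $\Lambda_1,\dots,\Lambda_K$ of volume $8\alpha$ each. Let the hall $H$ be the remainder, so $\mu(H)\ge1/2$. Cut each layer into $M=\lfloor1/4K\beta\rfloor\ge1/8K\beta$ equal cells, and call the $K$ cells with a given number a *chain*. Reachability is as follows:

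- every point reaches $H$;
- every point of $H$ reaches $\Lambda_K$;
- cell $r$ of $\Lambda_{j+1}$ reaches cell $r$ of $\Lambda_j$;
- every point of $\Lambda_1$ reaches all of $\mathcal F$.

If $\mu(T\cap H)\ge\beta t$, every point of $S$ is a lookout. Otherwise $t\le16K\alpha$, and so $\beta t\le\min(\alpha,4\alpha/M)$. If $\mu(S\cap\Lambda_1)\ge\alpha$, this set supplies the lookouts. If $\mu(T\cap\Lambda_K)\ge\beta t$, then $S\cap H$ does.

In the remaining case, call a cell covered if at least half of it lies in $T$. At least three quarters of the cells of $\Lambda_1$ are covered, and at most a quarter of those of $\Lambda_K$ are. So in at least $M/2$ chains an uncovered cell reaches a covered one. These uncovered cells contain volume at least $2\alpha$ of $S$, and each of their points reaches at least $4\alpha/M\ge\beta t$ of $T$. The space is therefore expansive.

A path from $H$ to $\Lambda_1$ needs a milestone in every cell of some chain. Since $8\alpha n/M\le1/e$, this has probability at most
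$$M(8\alpha n/M)^K\le Me^{-K}\le1/20.$$
Both $H$ and $\Lambda_1$ contain milestones except with probability $2^{-n}+e^{-8}<1/20$.

(b) Let $x$ reach all $y>\psi(x)$, where $\psi(x)=(1-\beta)(x-\alpha)/(1-\alpha)$. The space is $\beta$-good. Every $x\le t+\alpha(1-t)$ has $\psi(x)\le(1-\beta)t$, and so reaches at least $\beta t$ of $T$. Volume at least $\alpha(1-t)$ of these points lies in $S$, which proves expansiveness.

One edge lowers $x$ by at most $x-\psi(x)\le2v(x)$. Over that distance $v$ stays at least $v(x)/2$, because its slope is at most $1/4$ in absolute value. So one edge lowers $\int_0^xdt/v$ by at most $4$. Small intervals at $1$ and at $0$ are the required sets. ∎

Take $\varepsilon=\gamma=1/2$ and $\alpha=\beta\to0$. The number (1) then lies in the range of part (a), so Theorem 2.3 of [4] fails without reversibility. Part (b), with $\beta$ fixed and $\alpha\to0$, shows that its exponent $3/\beta+1$ also fails, however many milestones are drawn.

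## 5 Discussion

For reversible controllers we have determined, up to constant factors, the number of milestones and the exponent of the success probability that expansiveness guarantees. The gain comes from counting merges between components, which lets each new milestone make use of the earlier ones.

For one-way controllers the optimal exponent in terms of $\alpha$ and $\beta$ is $\Theta(\Delta)$. For fixed $\gamma<9/10$ and small, polynomially related $\alpha$ and $\beta$, the optimal number of milestones is $\Theta(1/(\alpha\beta\ln(1/\beta)))$. At $\alpha=\beta$, losing reversibility therefore nearly squares the size of the roadmap.

We have not determined the one-way sample size for every range of the parameters, and we have not optimized constants. Our lower bounds use the freedom the model gives in choosing a controller. Particular controllers, such as straight-line motion in a fixed dimension, may admit smaller roadmaps.

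## References

[1] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms* 13(2), 2017.

[2] M. Christoph, Z. Hunter and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165, 2026.

[3] P. Erdős, J. Pach, R. Pollack and Z. Tuza. Radius, diameter, and minimum degree. *Journal of Combinatorial Theory, Series B* 47, 1989.

[4] C. Guestrin and D. Ormoneit. Robust combination of local controllers. *UAI*, 2001. Posted on arXiv in January 2013.

[5] D. Hsu, R. Kindel, J.-C. Latombe and S. Rock. Randomized kinodynamic motion planning with moving obstacles. *International Journal of Robotics Research* 21(3), 2002.

[6] D. Hsu, J.-C. Latombe and H. Kurniawati. On the probabilistic foundations of probabilistic roadmap planning. *International Journal of Robotics Research* 25(7), 2006.

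[7] D. Hsu, J.-C. Latombe and R. Motwani. Path planning in expansive configuration spaces. *International Journal of Computational Geometry and Applications* 9, 1999.

[8] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[9] M. Tsao, K. Solovey and M. Pavone. Sample complexity of probabilistic roadmaps via ε-nets. arXiv:1909.06363, 2019.
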